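\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\eps}{\varepsilon}

\title{Split-Merge: Sharp Global Complexity and Exact Rate\\
for the Dominant Eigenvalue Problem}
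\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split-Merge is a parameter-free method for the dominant eigenpair of a symmetric
positive semidefinite matrix. Liu, Song, and Xia proved that it converges to a
global minimizer of Auchmuty's difference function, but their theorem gives no
rate. We determine the rate of the unmodified algorithm. If $\Delta$ is the
relative eigen-gap and $\theta_0<\pi/2$ is the initial angle to the dominant
eigenspace, the worst-case number of iterations needed to reach
$\tan\theta_k\le\eps$ is
\[
\frac{\log(\tan\theta_0/\eps)}{(4+2\sqrt2)\,\Delta},
\]
up to an additive logarithmic term independent of the dimension. We also prove a
gap-free bound with the same optimal constant. For each matrix whose gap exceeds
the algorithm's safeguard, the worst asymptotic rate equals that of the best
filter $\bA(\bA-\tau\bI)$ tuned with full knowledge of the spectrum. In
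particular, the worst-case speed-up over the power method per matrix-vector
product tends to exactly $2+\sqrt2$ as $\Delta\to0$.
\end{abstract}

\section{Introduction}

Principal component analysis, spectral clustering, and low-rank approximation
all require the dominant eigenpair of a symmetric positive semidefinite (PSD)
matrix $\bA\in\mathbb{R}^{n\times n}$. This pair can be found by maximizing the
Rayleigh quotient $R(\bx)=\bx^T\bA\bx/\bx^T\bx$ or, following Auchmuty
\cite{auchmuty}, by solving
\begin{equation}\label{eq:f}
\min_{\bx\in\mathbb{R}^n}\ f(\bx):=\|\bx\|^2-(\bx^T\bA\bx)^{1/2}.
\end{equation}
The cost of either approach depends on the relative gap
$\Delta=1-\lambda_2/\lambda_1$ between the two largest distinct eigenvalues, and
on the angle $\theta_0$ between the initial vector and the dominant eigenspace.

\paragraph{Power Iterations}
For small $\Delta$, the power method needs about
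$\Delta^{-1}\log(\tan\theta_0/\eps)$ matrix-vector products to reduce the
tangent of the angle to $\eps$. Gap-free bounds were given by Kuczy\'nski and
Wo\'zniakowski \cite{kw}. Gradient descent on \eqref{eq:f} with the best constant
step-size gains a factor of about two locally \cite{lsx}, and momentum improves
$\Delta^{-1}$ to $\Delta^{-1/2}$ \cite{xu}. Both tunings use $\lambda_2$.

\paragraph{Subspace and Line-Search Methods}
The Lanczos method attains the order $\Delta^{-1/2}$ without tuning, by working
in a growing subspace \cite{saad}. For steepest ascent on $R$ with exact line
search, sharp one-step estimates are due to Knyazev and Skorokhodov \cite{ks} and
to Neymeyr, Ovtchinnikov, and Zhou \cite{noz}. Lu, Diakonikolas, and Wang
\cite{ldw} recently gave a parameter-free gradient method whose global complexity
has the order of shifted power iteration. For convex quadratics, Akaike
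\cite{akaike} and Forsythe \cite{forsythe} described the limiting zigzag of exact
line search, and Gonzaga and Schneider \cite{gs} studied its alternation with
short steps.

\paragraph{The Split-Merge Method}
Liu, Song, and Xia \cite{lsx} derived Split-Merge by minimizing quadratic
surrogates of \eqref{eq:f}. It uses two matrix-vector products per iteration and
no spectral information. It has been extended to matrix pencils \cite{lx} and
used as an inner solver for constrained eigenproblems \cite{wx}. The main theorem
of \cite{lsx} states that the iterates converge to a global minimizer of $f$
whenever $\theta_0<\pi/2$. Its proof eliminates the sub-dominant eigenspaces one
at a time and gives no iteration bound. A linear rate would be immediate if every
step damped every sub-dominant component, and we recall a conditional bound of
this kind from an earlier version of \cite{lsx}. However, a step of the
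parameter-free algorithm can amplify a component by a factor of order $1/\Delta$.
The line-search estimates above do not apply either, since the step is not a
Rayleigh--Ritz step and its length depends on the norm of the iterate. This
leaves the following question.

\begin{quote}
\textit{How fast does Split-Merge converge, and by how much is it guaranteed to
outperform the power method?}
\end{quote}

We answer it for the algorithm of \cite{lsx} in exact arithmetic, under the same
condition on the initial vector.

\begin{itemize}
\item \textit{Global Linear Convergence.} Every iteration multiplies
$\tan\theta_k$ by at most $\lambda_2/\lambda_1$
(Theorem~\ref{thm:linear}). This gives a short, quantitative proof of the
convergence theorem of \cite{lsx}.

\item \textit{Sharp Global Complexity.} From any admissible start, the accuracy
$\tan\theta_k\le\eps$ is reached within
\[
\frac{\log(\tan\theta_0/\eps)}{(4+2\sqrt2)\,\Delta}
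+O\Big(\log\frac{2}{\eps\Delta\cos\theta_0}\Big)
\]
iterations, and a gap-free analogue holds for the eigenvalue
(Theorem~\ref{thm:upper}). A $3\times3$ example matches the leading term for
every $\theta_0$ and $\eps$ (Theorem~\ref{thm:lower}).

\item \textit{Exact Rate for Each Matrix.} When the gap exceeds the safeguard,
every trajectory has an asymptotic rate. We compute its maximum over initial
vectors in closed form and show that open sets of initial vectors come
arbitrarily close to it (Theorem~\ref{thm:exact}). Per matrix-vector product,
this rate is strictly better than that of optimally tuned gradient descent.
\end{itemize}

Section~\ref{sec:prelim} recalls the algorithm. Section~\ref{sec:two} divides an
iteration into two monotone steps. Section~\ref{sec:global} proves the matching
complexity bounds, Section~\ref{sec:exact} finds the asymptotic rate, and
Section~\ref{sec:conclusion} concludes.

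\medskip
\noindent\textbf{Notation.}
Bold letters denote matrices and vectors, $\|\cdot\|$ is the Euclidean norm, and
$\mathcal{P}_{\mathcal{Q}}$ is the orthogonal projection onto a subspace
$\mathcal{Q}$. Logarithms are natural. Constants in $O(\cdot)$ are absolute
unless stated otherwise.

\section{Preliminaries}\label{sec:prelim}

Let $\lambda_1>0$ be the largest eigenvalue of $\bA$. Its eigenspace
$\mathcal{Q}_1$ may have any dimension. Let $\Sigma$ be the set of eigenvalues in
$(0,\lambda_1)$. We assume $\Sigma\ne\emptyset$, since otherwise one iteration
solves the problem, and set
\[
\lambda_2=\max\Sigma,\qquad \kappa=\lambda_2/\lambda_1,\qquad \Delta=1-\kappa.
\]
The Split-Merge iteration \cite{lsx} computes
\[
\mu_k=2(\bx_k^T\bA\bx_k)^{1/2},\quad
\alpha_k=\frac{\bx_k^T\bA^2\bx_k}{\bx_k^T\bA\bx_k},\quad
\br_k=\bA^2\bx_k-\alpha_k\bA\bx_k,\quad
\gamma_k=\frac{\|\br_k\|^2}{(\bA\bx_k)^T\br_k},
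\]
and then
\begin{equation}\label{eq:sm}
s_k=\max\Big\{\mu_k,\ \alpha_k,\ \frac{\gamma_k}{1-\epsilon_\sigma}\Big\},
\qquad
\bx_{k+1}=\frac1{\mu_k}\Big(\bA\bx_k+\frac{\br_k}{s_k-\gamma_k}\Big).
\end{equation}
In the notation of \cite{lsx}, $s_k=\rho_k\mu_k$. If $\br_k=\bzero$, we take
$\bx_{k+1}=\bA\bx_k/\mu_k$. The safeguard $\epsilon_\sigma$ is any number in
$(0,10^{-2}]$; the value suggested in \cite{lsx} is $10^{-10}$. We call it
\emph{inactive} at step $k$ if $s_k=\max\{\mu_k,\alpha_k\}$.

\begin{assumption}\label{ass:init}
The projection $\mathcal{P}_{\mathcal{Q}_1}(\bx_0)$ is nonzero.
\end{assumption}

This assumption is in force throughout. Let $\bq_1$ be the normalized projection,
let $\theta(\by)$ be the angle between $\by$ and $\bq_1$, and put
$\theta_k=\theta(\bx_k)$. The result we strengthen is the following; our proofs
do not use it.

\begin{theorem}[{\cite[Section 5]{lsx}}]\label{thm:lsx}
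The iterates \eqref{eq:sm} converge to the global minimizer
$\bx^*=\sqrt{\lambda_1}\,\bq_1/2$ of $f$.
\end{theorem}

Replacing $(\bA,\bx_0)$ by $(c\bA,\sqrt c\,\bx_0)$ multiplies every iterate by
$\sqrt c$. \emph{We therefore normalize $\lambda_1=1$} and write $\bH=\bI-\bA$.
All vectors below lie in the invariant subspace
$\operatorname{span}\{\bq_1\}\oplus\mathcal{Q}_1^\perp$. Any $\by$ in this
subspace with $\bq_1^T\by>0$ satisfies
\begin{gather}
\tan\theta(\bA^{1/2}\by)\le\sqrt\kappa\,\tan\theta(\by),\qquad
1-R(\by)\ge\Delta\sin^2\theta(\by),\label{eq:angle}\\
R(\by)\le R(\bA^{1/2}\by),\qquad
R(\by)\le\|\bA\by\|/\|\by\|\le R(\bA\by).\label{eq:jensen}
\end{gather}
These follow by expanding $\by$ in eigenvectors and, for \eqref{eq:jensen},
applying Jensen's inequality.

Two constants will recur:
\[
M=3-2\sqrt2,\qquad \Gamma=1+1/M=4+2\sqrt2.
\]
Since $(1-M)^2/4=M$, we have
\begin{equation}\label{eq:M}
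\max_{0\le\lambda\le1}|\lambda(\lambda-1+M)|=M.
\end{equation}

\section{Split-Merge as a Line Step Followed by a Power Step}\label{sec:two}

Put $\bu_k=\bA^{1/2}\bx_k/\|\bA^{1/2}\bx_k\|$, so that $\alpha_k=R(\bu_k)$, and
let $\beta_k=\|(\bA-\alpha_k\bI)\bu_k\|$. If $\beta_k>0$, two Lanczos steps give
\begin{equation}\label{eq:lanczos}
\bA\bu_k=\alpha_k\bu_k+\beta_k\bv_k,\qquad
\bA\bv_k=\beta_k\bu_k+\gamma_k\bv_k+\bz_k,
\end{equation}
where $\bu_k,\bv_k$ are orthonormal and $\bz_k$ is orthogonal to both. The
coefficient $R(\bv_k)\in(0,1]$ is indeed $\gamma_k$, because
$\br_k=\frac12\mu_k\beta_k\bA^{1/2}\bv_k$ and
$\bA\bx_k=\frac12\mu_k\bA^{1/2}\bu_k$. Define
\[
\delta_k=1-\alpha_k>0,\qquad d_k=s_k-\gamma_k>0,\qquad
\nu_k=s_k-\alpha_k\ge0,\qquad \ell_k=(d_k^2+\beta_k^2)^{1/2},
\]
and
\begin{equation}\label{eq:h}
\tau_k=\alpha_k-d_k=\gamma_k-\nu_k,\qquad
h_k=1-\tau_k=\delta_k+d_k=1-\gamma_k+\nu_k.
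\end{equation}
As observed in \cite{lsx}, $\bx_{k+1}$ is a positive multiple of
$\bA(\bA-\tau_k\bI)\bx_k$. We apply the two factors separately, as a \emph{line
step} and a \emph{power step} between unit vectors:
\[
\bw_k=\frac{(\bA-\tau_k\bI)\bu_k}{\ell_k}=\frac{d_k\bu_k+\beta_k\bv_k}{\ell_k},
\qquad
\bu_{k+1}=\frac{\bA\bw_k}{m_{k+1}},\qquad m_{k+1}=\|\bA\bw_k\|.
\]
Then \eqref{eq:sm} reads
\begin{equation}\label{eq:xw}
\bx_{k+1}=\frac{\ell_k}{2d_k}\bA^{1/2}\bw_k,\qquad\text{so that}\qquad
\mu_{k+1}=\frac{\ell_k}{d_k}m_{k+1}.
\end{equation}
We write $\hat\delta_k=1-R(\bw_k)$. Since $h_k>0$, the component along $\bq_1$
stays positive. Hence $\beta_k=0$ forces $\bu_k=\bq_1$ and $\bx_j=\bx^*$ for all
$j>k$; in this case we set $\bw_k=\bq_1$.

By \eqref{eq:jensen}, $m_k\le\alpha_k\le1$. Thus \eqref{eq:xw} shows that, if the
safeguard is inactive at a step $k\ge1$,
\begin{equation}\label{eq:nu}
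\nu_k\le\frac{\ell_{k-1}}{d_{k-1}}-1\le\frac{\beta_{k-1}^2}{2d_{k-1}^2}.
\end{equation}

\begin{lemma}[Line-Step Identities]\label{lem:line}
Suppose $\beta_k>0$ and let $\chi_k=1-\gamma_k-\beta_k^2/\delta_k$. With the
index $k$ omitted, the following hold.
\begin{enumerate}
\item[(i)] $\chi\ge\|\bz\|^2$, $\ \beta^2\le\delta\min\{1,h\}$, and
$\beta^2+\nu^2\le h^2$.
\item[(ii)] $\cos\theta(\bw)=(h/\ell)\cos\theta(\bu)$ and
$h^2-\ell^2=\delta(d+\nu+\chi)>0$.
\item[(iii)] $\hat\delta=\delta-\beta^2(d+\nu)/\ell^2$.
\item[(iv)] $1-\chi/\Delta\le(1+\delta^2/\beta^2)\cos^2\theta(\bu)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\by=\bv+(\beta/\delta)\bu$. By \eqref{eq:lanczos}, $\bH\by=\chi\bv-\bz$.
Since $\bH\succeq\bH^2$,
\[
\chi=\by^T\bH\by\ge\|\bH\by\|^2\ge\|\bz\|^2.
\]
In particular $\beta^2\le\delta(1-\gamma)$. By \eqref{eq:h}, each of $\delta$,
$1-\gamma$, and $\nu$ is at most $h$. This gives the second claim and
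$\beta^2+\nu^2\le h(1-\gamma)+h\nu=h^2$.

(ii) The first identity follows from the definition of $\bw$. For the second,
\[
h^2-\ell^2=\delta(d+h)-\beta^2=\delta(d+\nu+\chi).
\]

(iii) We have $\ell^2R(\bw)=d^2\alpha+2d\beta^2+\beta^2\gamma$ and
$2d+\gamma-\alpha=d+\nu$.

(iv) From \eqref{eq:lanczos}, $\bq_1^T\bv=(\delta/\beta)\bq_1^T\bu$. Hence
$\cos^2\theta(\by)=(1+\delta^2/\beta^2)\cos^2\theta(\bu)$. As $\|\by\|\ge1$,
\eqref{eq:angle} gives $\Delta\sin^2\theta(\by)\le\chi$.
\end{proof}

Thus the line step never increases the angle, even when it amplifies individual
components. This already implies Theorem~\ref{thm:lsx}, with an explicit rate.

\begin{theorem}[Global Linear Convergence]\label{thm:linear}
For all $k\ge0$,
\[
\theta_{k+1}\le\theta(\bw_k)\le\theta(\bu_k)\le\theta_k,\qquad
\tan\theta_{k+1}\le\kappa\tan\theta_k,\qquad
\delta_{k+1}\le\hat\delta_k\le\delta_k.
\]
Moreover,
\begin{equation}\label{eq:sumdelta}
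\sum_{k\ge1}\delta_k\le\log\frac1{\cos\theta_0},
\end{equation}
and $\|\bx_{k+1}-\bx^*\|\le2\|\bx^*\|\tan\theta_k$ whenever $\tan\theta_k\le1/3$.
\end{theorem}

\begin{proof}
The passages from $\bx_k$ to $\bu_k$ and from $\bw_k$ to $\bx_{k+1}$ each apply
$\bA^{1/2}$. The first display therefore follows from \eqref{eq:angle},
\eqref{eq:jensen}, and Lemma~\ref{lem:line}(ii)--(iii). For $k\ge1$,
\begin{equation}\label{eq:powercos}
\log\frac{\cos\theta(\bu_k)}{\cos\theta(\bw_{k-1})}
=\log\frac1{m_k}\ge\log\frac1{\alpha_k}\ge\delta_k.
\end{equation}
Summing and using $\theta(\bw_k)\le\theta(\bu_k)$ proves \eqref{eq:sumdelta}.

Let $t=\tan\theta_k\le1/3$. By \eqref{eq:xw},
$2\bx_{k+1}=\bA^{1/2}\bw_k/(\bu_k^T\bw_k)$, and the triangle inequality for
angles gives $\bu_k^T\bw_k\ge\cos2\theta_k$. Hence
$2\bq_1^T\bx_{k+1}\in[\cos\theta_k,1/\cos2\theta_k]$. This number is at most
$5/4$ and differs from $1$ by at most $2t^2/(1-t^2)\le3t/4$. The component of
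$2\bx_{k+1}$ orthogonal to $\bq_1$ then has norm at most $5t/4$. Therefore
$\|2\bx_{k+1}-\bq_1\|\le2t$.
\end{proof}

\section{Sharp Global Complexity of the Split-Merge Algorithm}\label{sec:global}

Theorem~\ref{thm:linear} credits the line step with no progress. A single line
step can indeed be almost useless, for instance when $\mu_k$ is large. We now
show that its effective length is at least about $1/M$ \emph{on average} along
every trajectory. The reason is that shorter steps shrink a scaled residual which
is bounded below as long as the iteration has not converged.

\subsection{Averaging}

Fix $K\ge1$ with $\hat\delta_K>0$. Then $\beta_k>0$ and $\hat\delta_k>0$ for
$0\le k\le K$. For these indices, define the \emph{effective step-size} $g_k>0$
by
\begin{equation}\label{eq:g}
\frac{\cos^2\theta(\bw_k)}{\cos^2\theta(\bu_k)}=\frac{h_k^2}{\ell_k^2}
=1+2g_k\hat\delta_k.
\end{equation}
We call $k\in\{1,\dots,K\}$ \emph{long} if $g_k\ge50$, \emph{regular} if $g_k<50$
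and $\beta_k\le d_k$, and \emph{stalled} otherwise.

\begin{lemma}[Regular and Stalled Steps]\label{lem:types}
For $1\le k\le K$ we have $d_k+\nu_k+\chi_k\le2g_kh_k^2$. Furthermore:
\begin{enumerate}
\item[(i)] If $k$ is regular, then $g_k\ge1/h_k$, $d_k>1/71$, and the safeguard
is inactive.
\item[(ii)] If $k$ is stalled, then $\chi_k\le900\,\delta_k^2$ and
$|\beta_k^2/\delta_k^2-1|\le900\,\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omit the index. Lemma~\ref{lem:line}(ii) gives
$2g\ell^2\hat\delta=\delta(d+\nu+\chi)$. The first claim follows from $\ell\le h$
and $\hat\delta\le\delta$.

(i) Since $\beta\le d$, we have $\ell^2\le2d^2\le d(\ell+d)$. By
Lemma~\ref{lem:line}(iii),
\[
h-\ell=\delta-\frac{\beta^2}{\ell+d}\ge\delta-\frac{\beta^2d}{\ell^2}
\ge\hat\delta.
\]
Hence $h^2-\ell^2\ge2\ell\hat\delta$, that is, $g\ge1/\ell\ge1/h$. It follows
that $d\ge\ell/\sqrt2>1/71$. An active safeguard would give
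$d=\gamma\epsilon_\sigma/(1-\epsilon_\sigma)\le1/99$.

(ii) Here $d^2<\beta^2\le\delta(\delta+d)$, so $d<2\delta$ and $h<3\delta$. Thus
$d+\nu+\chi\le900\,\delta^2$. It remains to note that
$\beta^2/\delta=1-\gamma-\chi=\delta+d-\nu-\chi$.
\end{proof}

The residual and the scaled residual are
\[
E_k=\|(\bA-R(\bw_k)\bI)\bw_k\|=\min_{s\in\mathbb{R}}\|(\bA-s\bI)\bw_k\|,
\qquad Z_k=\frac{E_k}{\cos\theta(\bw_k)}.
\]
Taking the component along $\bq_1$, and using $E_k\le1$, we obtain
\begin{equation}\label{eq:Zrange}
\hat\delta_k\le Z_k\le1/\cos\theta_0.
\end{equation}

\begin{lemma}[Residual Growth]\label{lem:res}
For $1\le k\le K$ we have $m_k\beta_k\le E_{k-1}$ and
\[
\frac{Z_k^2}{Z_{k-1}^2}\le
\min\Big\{1+2g_k,\ \frac{M^2+\beta_k^2+\nu_k^2}{h_k^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $s=R(\bw_{k-1})$ and
$\by=m_k(\bA-s\bI)\bu_k=\bA(\bA-s\bI)\bw_{k-1}$. By \eqref{eq:lanczos},
$\bv_k^T\by=m_k\beta_k$, and the component of $(\bA-(1-M)\bI)\by$ orthogonal to
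$\bu_k,\bv_k$ is $m_k\beta_k\bz_k$. Using $\|\bA\|=1$ and \eqref{eq:M}, we get
\begin{equation}\label{eq:twores}
m_k\beta_k\le E_{k-1},\qquad m_k\beta_k\|\bz_k\|\le ME_{k-1}.
\end{equation}
Next,
\[
\ell_k(\bA-\alpha_k\bI)\bw_k=\beta_k(\bA-\tau_k\bI)\bv_k
=\beta_k(\beta_k\bu_k+\nu_k\bv_k+\bz_k),
\]
while $\ell_k\cos\theta(\bw_k)=h_k\cos\theta(\bw_{k-1})/m_k$. Consequently,
\[
\frac{Z_k^2}{Z_{k-1}^2}
\le\frac{m_k^2\beta_k^2}{E_{k-1}^2}\cdot
\frac{\beta_k^2+\nu_k^2+\|\bz_k\|^2}{h_k^2}.
\]
The second bound now follows from \eqref{eq:twores}. The first follows from
$m_k\beta_k\le E_{k-1}$, $\beta_k^2+\nu_k^2\le h_k^2$, and
$\|\bz_k\|^2\le\chi_k\le2g_kh_k^2$.
\end{proof}

We measure the progress of a line step by
$\psi_t(g)=\log(1+2tg)/(2t)$. This function decreases in $t>0$ and satisfies
$\psi_t(g)\ge g-tg^2$.

\begin{lemma}[Average Step-Size]\label{lem:avg}
Let $0<t\le10^{-2}$, and let $N_t$ be the number of stalled indices with
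$\delta_k\le25t$. Then
\[
\sum_{k=1}^K\Big(\max\Big\{1,\frac{\delta_k}{t}\Big\}+\psi_t(g_k)\Big)
\ge\Gamma K-24N_t-O\Big(tK+\log\frac{2}{\hat\delta_K\cos\theta_0}\Big).
\]
\end{lemma}

\begin{proof}
Put $F_k=M\psi_t(g_k)-\log(Z_k/Z_{k-1})-1$. The first bound of
Lemma~\ref{lem:res} gives $F_k\ge\varphi(g_k)-1$, where
\[
\varphi(g)=50M\log(1+g/50)-\tfrac12\log(1+2g).
\]
On $[0,3]$ we have $\varphi\ge-\frac12\log7>-1$. Since $50M>8.5$, the function
$\varphi$ increases on $[3,\infty)$, and
$\varphi(50)>8.5\log2-\frac12\log101>3$. Therefore
\begin{equation}\label{eq:Fcrude}
F_k\ge-2\ \text{ for all }k,\qquad F_k\ge2\ \text{ for long }k.
\end{equation}

Suppose that $k-1$ and $k$ are both regular. By \eqref{eq:nu} and
Lemma~\ref{lem:types}(i), $\nu_k\le1/2$ and $\nu_k=O(\beta_{k-1}^2)$.
Lemma~\ref{lem:line}(i) then gives $\beta_k^2+\nu_k^2=O(\delta_{k-1})$. By the
second bound of Lemma~\ref{lem:res},
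\[
\log\frac{Z_k}{Z_{k-1}}\le\log\frac M{h_k}+O(\delta_{k-1})
\le Mg_k-1+O(\delta_{k-1}).
\]
As $g_k<50$, we conclude that $F_k\ge-O(t+\delta_{k-1})$.

Attach every other regular index $k\ge2$ to its predecessor, which is long or
stalled. By \eqref{eq:Fcrude}, a long index and its attached index, if any,
contribute at least $0$ to $\sum F_k$. A stalled index and its attached index, if
any, contribute at least $-4$. The index $1$, if regular, contributes at least
$-2$. Let $N$ be the total number of stalled indices. Then \eqref{eq:sumdelta}
yields
\[
\sum_{k=1}^KF_k\ge-4N-O\Big(tK+\log\frac2{\cos\theta_0}\Big).
\]
Now $M\sum\psi_t(g_k)=K+\log(Z_K/Z_0)+\sum F_k$, and
$Z_K/Z_0\ge\hat\delta_K\cos\theta_0$ by \eqref{eq:Zrange}. Since $4/M<24$,
\[
\sum_{k=1}^K\psi_t(g_k)\ge\frac KM-24N
-O\Big(tK+\log\frac2{\hat\delta_K\cos\theta_0}\Big).
\]
Adding $\sum_{k=1}^K\max\{1,\delta_k/t\}\ge K+24(N-N_t)$ completes the proof.
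\end{proof}

\subsection{Upper Bounds}

It remains to count the stalled steps. Those with $\delta_k=O(\Delta)$ turn out
to occur only in a narrow window around the angle $\pi/4$, which the iteration
crosses in a bounded number of steps. This gives our main result.

\begin{theorem}[Sharp Global Complexity]\label{thm:upper}
There is an absolute constant $C$ such that the following hold for every $\bA$,
every $\bx_0$ satisfying Assumption~\ref{ass:init}, and every $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\eps\le\tan\theta_0$, then $\tan\theta_k\le\eps$ for all
\[
k\ge\frac{\log(\tan\theta_0/\eps)}{(4+2\sqrt2)\,\Delta}
+C\log\frac2{\eps\Delta\cos\theta_0}.
\]
\item[(ii)] Regardless of the gap, $R(\bx_k)\ge(1-\eps)\lambda_1$ for all
\[
k\ge\Big(\frac1{(4+2\sqrt2)\,\eps}+C\Big)\Big(\log\frac1{\cos\theta_0}+C\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $L=\log(\tan\theta_0/\eps)$ and
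$\Lambda=\log(2/(\eps\Delta\cos\theta_0))\ge\max\{L,\log2\}$. Suppose that
$K\ge1$ and $\tan\theta_{K+1}>\eps$. It suffices to prove
$K\le L/(\Gamma\Delta)+O(\Lambda)$.

Theorem~\ref{thm:linear} gives $\Delta K\le L\le\Lambda$. We may therefore assume
that $\Delta$ is below a sufficiently small absolute constant. Also
$\tan\theta(\bw_K)>\eps$, so $\hat\delta_K\ge\Delta\eps^2/2$ by
\eqref{eq:angle}.

Let $1\le k\le K$. For the line step, \eqref{eq:g} and \eqref{eq:angle} give
\[
\frac{\tan^2\theta(\bu_k)}{\tan^2\theta(\bw_k)}
=1+\frac{2g_k\hat\delta_k}{\sin^2\theta(\bw_k)}\ge1+2\Delta g_k.
\]
The preceding power step lowers $\log\tan\theta$ by at least $\Delta$, by
\eqref{eq:angle}. It also lowers it by at least $\delta_k$, by
\eqref{eq:powercos} and because the sine does not increase. Summing over $k$ and
applying Lemma~\ref{lem:avg} with $t=\Delta$, we find
\begin{equation}\label{eq:main}
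\frac L\Delta\ge
\sum_{k=1}^K\Big(\max\Big\{1,\frac{\delta_k}\Delta\Big\}+\psi_\Delta(g_k)\Big)
\ge\Gamma K-24N_\Delta-O(\Lambda).
\end{equation}
If $k$ is stalled and $\delta_k\le25\Delta$, then Lemma~\ref{lem:types}(ii) gives
$\chi_k/\Delta=O(\Delta)$ and $\beta_k^2/\delta_k^2=1+O(\Delta)$. By
Lemma~\ref{lem:line}(iv), $\cos^2\theta(\bu_k)=\frac12+O(\Delta)$, and hence
$|\log\tan\theta(\bu_k)|=O(\Delta)$. But $\log\tan\theta(\bu_k)$ falls by at
least $\Delta$ in every iteration. Thus $N_\Delta=O(1)$, and \eqref{eq:main}
proves (i).

(ii) Put $L_0=\log(1/\cos\theta_0)$. Suppose that $K\ge1$ and
$R(\bx_{K+1})<1-\eps$. It suffices to prove
$K\le L_0/(\Gamma\eps)+O(L_0+1/\eps)$.

By \eqref{eq:jensen}, \eqref{eq:xw}, and Theorem~\ref{thm:linear},
$\delta_k\ge\hat\delta_k>\eps$ for $k\le K$. Then \eqref{eq:sumdelta} gives
$\eps K\le L_0$, so we may assume that $\eps$ is sufficiently small. Combining
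\eqref{eq:powercos}, \eqref{eq:g}, and Lemma~\ref{lem:avg} with $t=\eps$ yields
\[
\frac{L_0}\eps\ge\sum_{k=1}^K\Big(\frac{\delta_k}\eps+\psi_\eps(g_k)\Big)
\ge\Gamma K-24N_\eps-O\Big(L_0+\log\frac2\eps\Big).
\]
We finally show $N_\eps=O(1/\eps)$. Since
$\alpha_k\ge m_k\ge R(\bw_{k-1})\ge\alpha_{k-1}$, Lemma~\ref{lem:res} implies
\[
\alpha_k^2\ge m_k^2=R(\bw_{k-1})^2+E_{k-1}^2\ge\alpha_{k-1}^2(1+\beta_k^2).
\]
Each index counted by $N_\eps$ has $\alpha_k\ge1-25\eps$ and, by
Lemma~\ref{lem:types}(ii), $\beta_k^2\ge\eps^2/2$. Starting from the first such
index, we obtain $(1-25\eps)^2(1+\eps^2/2)^{N_\eps-1}\le1$, as required.
\end{proof}

\begin{remark}[Random Initialization]
If $\bx_0$ is standard Gaussian, then $\tan\theta_0\le\sqrt n/p$ with probability
at least $1-p$. To see this, fix a unit dominant eigenvector, condition on the
orthogonal coordinates, and bound the Gaussian density by $1/2$. The leading term
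in (i) is then at most $\log(\sqrt n/(p\eps))/(\Gamma\Delta)$.
\end{remark}

\subsection{Lower Bounds}

The slow trajectories involve three eigenvalues $1>\kappa>\lambda>0$. They are
perturbations of the balanced two-point zigzag of steepest descent
\cite{akaike}. Suppose that $\bu_k$ is a combination of three corresponding unit
eigenvectors, with squared coefficients proportional to
$(1-\xi_k,\ \xi_k,\ \pi_k)$, where $0<\xi_k<1$ and $\pi_k>0$. Define
\begin{gather*}
a_k=1-\Delta\xi_k,\qquad b_k=\kappa+\Delta\xi_k,\qquad
V_k=\Delta^2\xi_k(1-\xi_k),\\
J_k=\frac{\pi_k(a_k-\lambda)^2}{V_k},\qquad
\eta_k=\log\frac{J_kb_k}{\lambda},\qquad
\hat\tau(\lambda)=\frac{\kappa^2+\lambda^2}{\kappa+\lambda}.
\end{gather*}
Given $\xi_0\in(0,1)$ and $\eta_0\in\mathbb{R}$, these formulas determine
$\bu_0$ with positive coefficients. Let $\bx_0(\xi_0,\eta_0)$ be the
corresponding vector in the span of the three eigenvectors, scaled so that
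$\mu_0=\lambda$. In particular, $\mu_0\le\alpha_0$.

\begin{lemma}[Balanced Trajectories]\label{lem:three}
Let $c>0$, $\min\{\lambda,\kappa-\lambda\}\ge c$, and
$\epsilon_\sigma\le\Delta+\lambda(\kappa-\lambda)/5$. Start from
$\bx_0(\xi_0,\eta_0)$, with $|\eta_0|\le1/2$ and with $\Delta\xi_0$ sufficiently
small in terms of $c$. Then the three coefficients never vanish, $\xi_k$
decreases, and
\begin{gather}
\frac{\xi_{k+1}}{1-\xi_{k+1}}
=\Big(\frac{\kappa(\kappa-\tau_k)}{1-\tau_k}\Big)^2\frac{\xi_k}{1-\xi_k},
\label{eq:xi}\\
\tau_k=\hat\tau(\lambda)+O(|\eta_k|+\Delta\xi_{k-1}),\qquad
\eta_{k+1}=-\eta_k+O\big(\Delta(\xi_{k-1}-\xi_{k+1})\big).\label{eq:eta}
\end{gather}
In particular, $(-1)^k\eta_k=\eta_0+O(\Delta\xi_0)$. Here $\xi_{-1}=\xi_0$, and
the implied constants depend only on $c$.
\end{lemma}

\begin{proof}
We argue by induction on $k$, assuming that $|\eta_j|\le1$ and $\xi_j\le\xi_0$
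for $j\le k$. No constant below depends on $k$. Omit the index $k$. We have
$\lambda/3\le J\le3$, $\pi=O(V)$, and $V\le\Delta\xi_0$.

Place the weights $1-\xi,\xi,\pi$ at $1,\kappa,\lambda$. Their moments of orders
$0,1,2,3$ about $a$ are
\[
1+O(V),\qquad O(V),\qquad V(1+J),\qquad V(b-a)+VJ(\lambda-a).
\]
After normalization, the mean is $\alpha=a+O(V)$ and the variance is
$\beta^2=O(V)$. Moreover, $\gamma-\alpha$ is the ratio of the third central
moment to the second. Recentering from $a$ to $\alpha$ changes these two moments
by $O(V^2)$, so
\[
\gamma=\frac{b+J\lambda}{1+J}+O(V).
\]
Since $1/(1+J)\ge1/4$ and $J/(1+J)\ge\lambda/4$,
\[
\lambda+\frac{\kappa-\lambda}4-O(\Delta\xi_0)\le\gamma
\le\kappa-\frac{\lambda(\kappa-\lambda)}4+O(\Delta\xi_0).
\]
On the other hand,
$(1-\epsilon_\sigma)\alpha\ge\kappa-\lambda(\kappa-\lambda)/5-O(\Delta\xi_0)$.
For small $\Delta\xi_0$, the safeguard is therefore inactive and
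$d\ge\alpha-\gamma\ge c^2/5$. The same holds at earlier steps, so \eqref{eq:nu}
gives $\nu=O(V_{k-1})$. This includes $k=0$ if we set $V_{-1}=0$. With
$W=V_{k-1}+V_k$, we obtain
\begin{equation}\label{eq:tauJ}
\tau=\frac{b+J\lambda}{1+J}+O(W),\qquad
\min\{\tau-\lambda,\ \kappa-\tau\}\ge c^2/5.
\end{equation}
The fraction equals $\hat\tau(\lambda)$ when $b=\kappa$ and $\eta=0$. This proves
the first part of \eqref{eq:eta}.

The iteration multiplies the three weights by the squares of the nonzero values
of $P(s)=s(s-\tau)$, which gives \eqref{eq:xi}. As
$P(\kappa)^2/P(1)^2\le\kappa$, it follows that
$\xi_k-\xi_{k+1}\ge\Delta\xi_k(1-\xi_k)$, that is,
\begin{equation}\label{eq:V}
V_k\le\Delta(\xi_k-\xi_{k+1}).
\end{equation}
Renormalizing the weights also gives
\[
\frac{\pi_{k+1}}{V_{k+1}}=\frac\pi V\,P(\lambda)^2
\Big(\frac\xi{P(1)^2}+\frac{1-\xi}{P(\kappa)^2}\Big).
\]
The last factor is the average of $P^{-2}$ under a distribution on $[\kappa,1]$
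with mean $b$ and variance $V$. By Taylor's theorem it equals
$P(b)^{-2}(1+O(V))$. Also, by \eqref{eq:tauJ},
\[
\frac{|P(\lambda)|}{P(b)}=\frac\lambda{bJ}\,(1+O(W))=e^{-\eta}(1+O(W)).
\]
Both $a_k$ and $b_k$ change by $\Delta(\xi_k-\xi_{k+1})$ in absolute value.
Taking logarithms and using \eqref{eq:V} proves the second part of
\eqref{eq:eta}. Its error terms telescope, so
$(-1)^{k+1}\eta_{k+1}=\eta_0+O(\Delta\xi_0)$. Hence $|\eta_{k+1}|\le1$, which
closes the induction.
\end{proof}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are absolute constants $\Delta_0,C>0$ with the following property. Let
$0<\Delta\le\Delta_0$, $0<\theta_0<\pi/2$, and
$\bA=\operatorname{diag}(1,\,1-\Delta,\,\sqrt2-1)$. Then there is an initial
vector with angle $\theta_0$ such that, for every $\eps\in(0,\tan\theta_0]$,
\[
\tan\theta_k\le\eps\quad\Longrightarrow\quad
k\ge\frac{\log(\tan\theta_0/\eps)}{(4+2\sqrt2)\,\Delta}
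-C\Big(1+\log\frac{\tan\theta_0}\eps\Big).
\]
Consequently, $4+2\sqrt2$ cannot be increased in either part of
Theorem~\ref{thm:upper}.
\end{theorem}

\begin{proof}
For small $\Delta_0$, Lemma~\ref{lem:three} applies with $\lambda=\sqrt2-1$,
$c=2/5$, $\eta_0=0$, and any $\xi_0\in(0,1)$. Uniformly in $k$ and $\xi_0$, it
gives $\eta_k=O(\Delta)$ and
$\tau_k=\hat\tau(\lambda)+O(\Delta)=1-M+O(\Delta)$. Since
$\pi_k=O(\Delta^2\xi_k)$,
\[
\tan^2\theta_k=\frac{\xi_k/\kappa+\pi_k/\lambda}{1-\xi_k}
=(1+O(\Delta))\frac{\xi_k}{1-\xi_k}.
\]
By continuity, some $\xi_0$ produces the prescribed initial angle. Furthermore,
\[
\log\frac{\kappa(\kappa-\tau_k)}{1-\tau_k}
=\log(1-\Delta)+\log\Big(1-\frac\Delta{h_k}\Big)=-\Gamma\Delta+O(\Delta^2).
\]
Thus \eqref{eq:xi} yields
$\log(\tan\theta_0/\tan\theta_k)=\Gamma\Delta k\,(1+O(\Delta))+O(\Delta)$, which
proves the implication.

For Theorem~\ref{thm:upper}(ii), fix $\vartheta>0$ and take
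$\Delta=(1+\vartheta)\eps$. By \eqref{eq:angle}, $R(\bx_k)\ge1-\eps$ forces
$\tan\theta_k\le\vartheta^{-1/2}$. As $\eps\to0$, this requires
\[
\eps k\ge\frac{\log(\sqrt\vartheta\,\tan\theta_0)}{\Gamma(1+\vartheta)}-o(1).
\]
Now let $\theta_0\to\pi/2$ and then $\vartheta\to0$.
\end{proof}

\begin{remark}[Worst-Case Speed-Up]
An iteration costs two matrix-vector products. For fixed $\theta_0$ and
$\eps<\min\{1,\tan\theta_0\}$, the ratio of the worst-case costs of the power
method and Split-Merge therefore tends to $\Gamma/2=2+\sqrt2$ as $\Delta\to0$.
The larger speed-ups measured in \cite{lsx} thus cannot hold on all instances,
and Split-Merge does not attain the order $\Delta^{-1/2}$ of the Lanczos method.
The constant $C$ produced by our proof of Theorem~\ref{thm:upper} is large, and
we have not tried to optimize it.
\end{remark}

\section{The Exact Asymptotic Rate}\label{sec:exact}

We now fix the matrix and compare Split-Merge with the best stationary filter of
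the same form, whose rate is
\[
\varrho_*=\min_{\tau<1}\ \max_{\lambda\in\Sigma}
\frac{\lambda|\lambda-\tau|}{1-\tau}.
\]

\begin{lemma}[The Optimal Fixed Filter]\label{lem:filter}
The minimum is attained at $\tau_*=\min_{\lambda\in\Sigma}\hat\tau(\lambda)$, and
\begin{equation}\label{eq:rhostar}
\varrho_*=\frac{\kappa(\kappa-\tau_*)}{1-\tau_*}
=\max_{\lambda\in\Sigma}
\frac{\kappa\lambda(\kappa-\lambda)}{\kappa(1-\kappa)+\lambda(1-\lambda)}
\le\frac{\kappa^2}{1+(2+2\sqrt2)\Delta}.
\end{equation}
Equality holds if and only if $(\sqrt2-1)\kappa\in\Sigma$.
\end{lemma}

\begin{proof}
For $\lambda\in\Sigma$, the inequality $\tau_*\le\hat\tau(\lambda)$ is equivalent
to $\lambda(\tau_*-\lambda)\le\kappa(\kappa-\tau_*)$, with equality at a
minimizer $\lambda_*$. Since $\tau_*\le\kappa$, also
$\lambda(\lambda-\tau_*)\le\kappa(\kappa-\tau_*)$. Moving $\tau$ below $\tau_*$
increases the term with $\lambda=\kappa$, and moving it above increases the term
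with $\lambda=\lambda_*$. This proves the first formula. The other assertions
follow by substitution, because $(\kappa-\tau)/(1-\tau)$ decreases in $\tau$, and
$\hat\tau$ attains its minimum $2(\sqrt2-1)\kappa$ on $(0,\kappa]$ only at
$(\sqrt2-1)\kappa$.
\end{proof}

Near $\bx^*$, the line step is almost an exact line search for a convex
quadratic. The next proof adapts two classical arguments for steepest descent:
comparison with a fixed step, and monotonicity of successive error ratios
\cite{akaike,forsythe}.

\begin{theorem}[Exact Rate for Each Matrix]\label{thm:exact}
Suppose that $\epsilon_\sigma<\Delta$ and that $\Sigma$ has at least two
elements, so that $\varrho_*>0$.
\begin{enumerate}
\item[(i)] For every $\bx_0$ satisfying Assumption~\ref{ass:init},
$\sup_k\varrho_*^{-k}\|\bx_k-\bx^*\|<\infty$, and the limit
$\varrho(\bx_0)=\lim_{k\to\infty}\|\bx_k-\bx^*\|^{1/k}\le\varrho_*$ exists.
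\item[(ii)] Some $\bx_0$ has $\varrho(\bx_0)=\varrho_*$. For every
$\varrho<\varrho_*$, there is a nonempty open set of initial vectors with
$\varrho(\bx_0)>\varrho$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, implied constants depend only on $\bA$ and $\epsilon_\sigma$. Let
$T_k=\tan^2\theta_k$ and $\be_k=\bw_k/(\bq_1^T\bw_k)-\bq_1$. The vectors $\be_k$
lie in the span of the eigenvectors with eigenvalues in $\Sigma$. On this
subspace $\Delta\bI\preceq\bH\preceq\bI$, and we use the inner product
$\langle\by,\by'\rangle_{\bH}=\by^T\bH\by'$. Put
$\varrho_k=\|\be_k\|_{\bH}/\|\be_{k-1}\|_{\bH}$, with $\varrho_k=0$ if
$\be_{k-1}=\bzero$.

(i) Suppose $\bp=\bA\be_{k-1}\ne\bzero$. Then $\bu_k$ is parallel to $\bq_1+\bp$,
we have $\delta_k\le\|\bp\|^2\le T_k$, and
\begin{equation}\label{eq:err}
\be_k=\bp-\bH\bp/h_k.
\end{equation}
The vector $\bv_k$ is parallel to $\delta_k\bq_1-(\bH-\delta_k\bI)\bp$. For small
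$T_k$, therefore,
\[
1-\gamma_k=\frac{\bp^T\bH(\bH-\delta_k\bI)^2\bp}
{\delta_k^2+\|(\bH-\delta_k\bI)\bp\|^2}=\bar h_k+O(T_k),\qquad
\bar h_k:=\frac{\bp^T\bH^3\bp}{\bp^T\bH^2\bp}\in[\Delta,1].
\]
Since $\epsilon_\sigma<\Delta$, there is a threshold $T_*>0$, depending only on
$\bA$ and $\epsilon_\sigma$, such that $T_k\le T_*$ makes the safeguard inactive
and gives $h_k\ge d_k\ge\Delta/2$. From now on let $k\ge2$ and $T_{k-1}\le T_*$.
By \eqref{eq:nu} and Lemma~\ref{lem:line}(i), $\nu_k=O(T_{k-1})$, so
\begin{equation}\label{eq:cauchy}
1/h_k=1/\bar h_k+O(T_{k-1}).
\end{equation}
The step $t=1/\bar h_k$ minimizes $\|\bp-t\bH\bp\|_{\bH}$, while the step
$t=1/(1-\tau_*)$ produces the vector
$\bA(\bA-\tau_*\bI)\be_{k-1}/(1-\tau_*)$. Hence
\begin{equation}\label{eq:rhoup}
\varrho_k\le\varrho_*+O(T_{k-1}).
\end{equation}
By \eqref{eq:err} and \eqref{eq:cauchy},
$\langle\be_k,\bH\bp\rangle_{\bH}=O(T_{k-1})\|\be_{k-1}\|_{\bH}^2$. If
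$\be_k\ne\bzero$, then \eqref{eq:err} at steps $k$ and $k+1$ gives
\[
\langle\be_{k+1},\be_{k-1}\rangle_{\bH}
=\Big\langle\be_k,\ \bp-\frac{\bH\bp}{h_{k+1}}\Big\rangle_{\bH}
=\|\be_k\|_{\bH}^2+\Big(\frac1{h_k}-\frac1{h_{k+1}}\Big)
\langle\be_k,\bH\bp\rangle_{\bH}.
\]
The Cauchy--Schwarz inequality yields
$\varrho_{k+1}\varrho_k\ge\varrho_k^2-O(T_{k-1})$, and thus
\begin{equation}\label{eq:rhomono}
\varrho_{k+1}^2\ge2\varrho_{k+1}\varrho_k-\varrho_k^2
\ge\varrho_k^2-O(T_{k-1}).
\end{equation}
Both \eqref{eq:rhoup} and \eqref{eq:rhomono} are trivial if $\be_k=\bzero$.

By Theorem~\ref{thm:linear}, $\sum_{j\ge k}T_j=O(T_k)$. Therefore
\eqref{eq:rhoup} shows that $\varrho_*^{-k}\|\be_k\|_{\bH}$ is bounded, and
\eqref{eq:rhomono} shows that the bounded sequence $\varrho_k$ converges. The
quantity $\tan\theta_{k+1}=\|\bA^{1/2}\be_k\|$ is comparable to
$\|\be_k\|_{\bH}$, and for large $k$,
\[
\sin\theta_k\le\|\bx_k-\bx^*\|/\|\bx^*\|\le2\tan\theta_{k-1}.
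\]
This proves (i), with $\varrho(\bx_0)=\lim_k\varrho_k$.

(ii) Since $\varrho_*>0$, a minimizer $\lambda_*\in\Sigma$ of $\hat\tau$ is
smaller than $\kappa$. Apply Lemma~\ref{lem:three} with $\lambda=\lambda_*$ and a
fixed small $\xi_0$. Each $\eta_k$ is a continuous function of
$\eta_0\in[-1/2,1/2]$, and $\xi_k\to0$ uniformly by \eqref{eq:xi}. By
\eqref{eq:eta}, $(-1)^k\eta_k$ converges uniformly to a continuous function that
differs from $\eta_0$ by $O(\xi_0)$. This function changes sign, so it has a
zero. For that value of $\eta_0$ we have $\eta_k\to0$ and $\tau_k\to\tau_*$. Then
\eqref{eq:xi} gives $\xi_k^{1/(2k)}\to\varrho_*$. As $\tan^2\theta_k\ge\xi_k$,
the resulting initial vector $\bar\bx_0$ has $\varrho(\bar\bx_0)=\varrho_*$.

Finally, summing \eqref{eq:rhomono} gives a constant $C'$ such that every
trajectory satisfies
\[
\varrho(\bx_0)^2\ge\varrho_k^2-C'T_{k-1}
\qquad\text{whenever } k\ge2 \text{ and } T_{k-1}\le T_*.
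\]
Given $0\le\varrho<\varrho_*$, choose $k$ so that, for $\bar\bx_0$, we have
$T_{k-1}<T_*$ and the right side exceeds $\varrho^2$. No residual vanishes on
that trajectory, so $\varrho_k$ and $T_{k-1}$ depend continuously on $\bx_0$ near
$\bar\bx_0$. Both strict inequalities persist in a neighborhood of $\bar\bx_0$.
\end{proof}

\begin{remark}[Comparison with Tuned Gradient Descent]
The best constant step-size for gradient descent on $f$ has local rate
$\kappa/(1+\Delta)$ \cite[Corollary 3.7]{lsx}. By \eqref{eq:rhostar},
\[
\sqrt{\varrho_*}\le\frac{\kappa}{\sqrt{1+(2+2\sqrt2)\Delta}}
<\frac\kappa{1+\Delta}<\kappa.
\]
Per matrix-vector product, Split-Merge is therefore asymptotically faster than
this tuned rate from every admissible start, without using $\lambda_2$. In the
remaining case $\Sigma=\{\kappa\}$ we have $\varrho_*=0$, and \eqref{eq:rhoup}
gives superlinear convergence.
\end{remark}

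\begin{remark}[Diagonal Shifts]
Let $\lambda_{\min}$ be the smallest eigenvalue of $\bA$. The choice
$\tau=(\lambda_2+\lambda_{\min})/2$ shows that
$\varrho_*\le(\lambda_2-\lambda_{\min})/(2\lambda_1-\lambda_2-\lambda_{\min})$.
This bound is unchanged when a positive multiple of $\bI$ is added to $\bA$. As
long as the relative gap exceeds the safeguard, it gives a rigorous form of the
insensitivity to shifts reported in \cite{lsx}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have replaced the qualitative convergence theorem for Split-Merge by matching
upper and lower bounds. Separating the line step from the power step gives a
global contraction of the angle. Averaging the effective step-sizes against a
scaled residual then gives the optimal constant $4+2\sqrt2$, both with and
without an eigen-gap. For a fixed matrix, the worst asymptotic rate is that of
the optimally tuned stationary filter. The distribution of the rate under random
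initialization, and the effect of rounding errors, are not determined here.

\end{document}
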